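\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Reg}{\textup{Net-Reg}}
\newcommand{\CCV}{\textup{Net-CCV}}

\begin{document}
\title{\textbf{A Short Proof of the Regret and Constraint Violation Bounds for Distributed Bandit Convex Optimization under Slater's Condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the primal--dual algorithm of Zhang, Yi, Ding, Cao, Johansson and Yang for distributed bandit convex optimization with time-varying constraints. Over $T$ rounds, and for any chosen $c\in(0,1)$, it has network regret $\mathcal{O}(T^{\max\{c,1-c\}})$ and network cumulative constraint violation $\mathcal{O}(T^{1-c/2})$, and Slater's condition lowers the latter to $\mathcal{O}(T^{1-c})$. If the losses are also strongly convex with a known parameter, both quantities are $\mathcal{O}(\log T)$. We derive all four of their theorems, for the same algorithm, from two telescoping inequalities. The first is the squared-distance inequality for one projected gradient step. The second says that a round of averaging lowers the sum of the pairwise distances between agents by at least the weighted length of the links it uses. The proof needs no mixing estimate for products of matrices, no bound on squared consensus errors, no moving comparator and no case distinction in $c$. It also allows a larger range of the penalty parameter and improves the dependence of the regret bound on the number of agents.
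\end{abstract}

\section{INTRODUCTION}
In bandit convex optimization, a learner picks a point of a convex set in each of $T$ rounds and then sees only a few values of that round's convex loss. Its regret is its total loss minus that of the best fixed point. In \cite{Flaxman}, the projected gradient method of \cite{Zinkevich} is carried over to this setting by estimating the gradient from one function value at a randomly perturbed point. The authors of \cite{Agarwal} show that two values per round essentially recover the full-information rates.

When projecting onto the feasible set is expensive, one may let the learner violate the constraints and ask that the total violation grow sublinearly \cite{Mahdavi}. The authors of \cite{YuanLamperski} study cumulative constraint violation, in which slack in one round cannot offset violation in another. Distributed problems of this kind are treated in the monograph \cite{Monograph} and, with time-varying constraints, in \cite{Yi2023}. For full-information feedback, the authors of \cite{Yi2024} prove that Slater's condition reduces network cumulative constraint violation. Zhang \emph{et al.} \cite{Zhang} obtain the same reduction with two-point bandit feedback, and their result is the subject of this paper. More recently, a reduction of this type is established for bilevel problems with compressed communication in \cite{Li2026}. For a single learner with full information, different algorithms attain $\mathcal{O}(\sqrt T)$ regret and $\tilde{\mathcal{O}}(\sqrt T)$ violation without Slater's condition \cite{Sinha,Yu2026}.

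The simplest proof of the theorems of \cite{Zhang} known to us is the original one, which follows the plan of \cite{Yi2024}. It starts from a geometric bound on the disagreement between agents, imported from \cite{Yi2023}, and derives separate estimates for the accumulated disagreement and the accumulated squared disagreement. It keeps the squared displacements of the agents in the descent inequality in order to pay for them. This paper gives a shorter proof that includes the network estimate. The algorithm and the rates are those of \cite{Zhang}, and our contributions are the following.
\begin{itemize}
\item We control the network by the sum of the pairwise distances between agents (Lemma~\ref{lem:net}). Two applications of Jensen's inequality show that this potential pays for the total length of all communication links. The triangle inequality along a path then bounds the disagreement. No other network estimate is needed.
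\item We treat the local update as one projected step on one convex function (Lemma~\ref{lem:step}). The comparator is allowed to lie outside the shrunken set onto which the algorithm projects, so it stays fixed in time. The outcome is a single scalar recursion.
\item We obtain from these two lemmas bounds that hold for general stepsizes (Lemma~\ref{lem:gen}). Each of Theorems~1--4 of \cite{Zhang} then follows by substitution.
\end{itemize}
TABLE~\ref{tab} compares the two proofs. Remarks~\ref{rem:credit1} and~\ref{rem:credit2} identify the ideas that come from earlier work.

\begin{table}[ht]
\centering
\caption{Comparison of this paper to the original proof.}\label{tab}
\begin{tabular}{l|c|c}
\hline
Ingredient & \cite{Zhang} & This paper\\
\hline
Geometric decay of disagreement & Imported & Not used\\
Accumulated disagreement & From geometric decay & By telescoping\\
Accumulated squared disagreement & Separate estimate & Not used\\
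Squared displacements of the agents & Carried through the proof & Not used\\
Comparator & $(1-\xi_t)y$ & $y$\\
Cases for the exponent & $c<1/2$, $c=1/2$, $c>1/2$ & None\\
\hline
\end{tabular}
\end{table}

Section~II states the problem. Section~III recalls the algorithm and states the theorems. Section~IV gives an example showing that the network estimate is sharp up to an absolute constant, and Section~V concludes. The proofs are in the Appendix.

\textbf{Notations:} We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The unit ball and unit sphere of $\mathbb{R}^p$ are $\mathbb{B}^p$ and $\mathbb{S}^p$. The Euclidean projection onto a closed convex set $\mathbb{K}$ is $\mathcal{P}_{\mathbb{K}}$, the componentwise positive part is $[\cdot]_+$, and $\mathbf{1}$ is the all-ones vector. Vector inequalities are componentwise.

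\section{PROBLEM FORMULATION}
There are $n$ agents. In round $t$, agent $i$ chooses $x_{i,t}\in\X\subseteq\mathbb{R}^p$ and may then evaluate its private loss $f_{i,t}:\X\to\mathbb{R}$ and constraint function $g_{i,t}:\X\to\mathbb{R}^{m_i}$ at two points. Agent $i$ hears from agent $j$ when $(j,i)$ is an edge of a directed graph $([n],\mathcal{E}_t)$, and gives that message the weight $[W_t]_{ij}$. As in the analysis of \cite{Zhang}, the functions and graphs are arbitrary sequences that do not depend on the agents' random choices.

Let $f_t=\frac1n\sum_i f_{i,t}$, and let $g_t$ be the vector obtained by stacking $g_{1,t},\dots,g_{n,t}$. The set $\mathcal{X}_T=\{x\in\X: g_t(x)\le0 \text{ for all } t\in[T]\}$ is assumed nonempty for every $T$. The performance measures are
\begin{align*}
\Reg(T)&=\frac1n\sum_{j=1}^n\sum_{t=1}^T f_t(x_{j,t})-\min_{y\in\mathcal{X}_T}\sum_{t=1}^T f_t(y),\\
\CCV(T)&=\frac1n\sum_{j=1}^n\sum_{t=1}^T\|[g_t(x_{j,t})]_+\|.
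\end{align*}
We use the following assumptions of \cite{Zhang}.

\begin{assumption}\label{as:set}
$\X$ is closed and convex, and $r\mathbb{B}^p\subseteq\X\subseteq R\mathbb{B}^p$ for some $r,R>0$.
\end{assumption}

\begin{assumption}\label{as:lip}
Each $f_{i,t}$ and each component of $g_{i,t}$ is convex. At every $x\in\X$ there are a subgradient $\partial f_{i,t}(x)$ and a $p\times m_i$ matrix $\partial g_{i,t}(x)$ of subgradients of the components, with $\|\partial f_{i,t}(x)\|\le G_1$ and $\|\partial g_{i,t}(x)\|\le G_2$ for positive constants $G_1,G_2$.
\end{assumption}

Thus $f_{i,t}$ is $G_1$-Lipschitz, and $a^\top g_{i,t}$ is $G_2\|a\|$-Lipschitz for every vector $a\ge0$. Maximizing over $a\ge0$ with $\|a\|\le1$ shows that $\|[g_{i,t}(\cdot)]_+\|$ is $G_2$-Lipschitz. The uniform bound on $|f_{i,t}|$ assumed in \cite{Zhang} will not be needed.

\begin{assumption}\label{as:graph}
There are $w\in(0,1)$ and an integer $B\ge1$ such that, for every $t$:

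\noindent(i) $[W_t]_{ij}\ge w$ when $i=j$ or $(j,i)\in\mathcal{E}_t$, and all other entries vanish;

\noindent(ii) every row and every column of $W_t$ sums to one;

\noindent(iii) the graph $([n],\mathcal{E}_t\cup\dots\cup\mathcal{E}_{t+B-1})$ is strongly connected.
\end{assumption}

\begin{assumption}[Slater's condition]\label{as:slater}
There are $x_s\in\X$ and $\varsigma>0$ with $g_t(x_s)\le-\varsigma\mathbf{1}$ for all $t$.
\end{assumption}

\section{THE PRIMAL--DUAL ALGORITHM AND ITS GUARANTEES}
\subsection{Algorithm Description}
Algorithm~\ref{alg} is the algorithm of \cite{Zhang}, with its two-point gradient estimators written out.

\begin{algorithm}[ht]
\caption{The distributed bandit primal--dual algorithm of \cite{Zhang}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} non-increasing sequences $\alpha_t>0$ and $\xi_t\in(0,1]$; sequences $\delta_t\in(0,r\xi_t]$ and $\gamma_t>0$.
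\STATE \textbf{Initialize:} $z_{i,1}\in(1-\xi_1)\X$ for $i\in[n]$.
\FOR{$t=1,2,\dots$ and all $i\in[n]$ in parallel}
\STATE Play $x_{i,t}=\sum_{j}[W_t]_{ij}z_{j,t}$.
\STATE Draw $u_{i,t}$ uniformly from $\mathbb{S}^p$, independently of all other draws.
\STATE Evaluate $f_{i,t}$ and $g_{i,t}$ at $x_{i,t}$ and at $\tilde x_{i,t}=x_{i,t}+\delta_tu_{i,t}$, and set
\begin{align*}
q_{i,t+1}&=\gamma_t[g_{i,t}(x_{i,t})]_+,\\
\hat\omega_{i,t+1}&=\frac{p}{\delta_t}\Big(f_{i,t}(\tilde x_{i,t})-f_{i,t}(x_{i,t})+q_{i,t+1}^\top\big(g_{i,t}(\tilde x_{i,t})-g_{i,t}(x_{i,t})\big)\Big)u_{i,t},\\
z_{i,t+1}&=\mathcal{P}_{(1-\xi_{t+1})\X}\big(x_{i,t}-\alpha_t\hat\omega_{i,t+1}\big).
\end{align*}
\ENDFOR
\end{algorithmic}
\end{algorithm}

By Assumption~\ref{as:set},
\begin{equation}\label{eq:inside}
x_{i,t}\in(1-\xi_t)\X\subseteq(1-\xi_{t+1})\X,\qquad
x_{i,t}+\delta_t\mathbb{B}^p\subseteq(1-\xi_t)\X+\xi_t\X=\X .
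\end{equation}
Throughout the paper, the stepsize $\alpha_t$ determines the other parameters by
\begin{equation}\label{eq:par}
\gamma_t=\frac{\gamma_0}{\alpha_t},\qquad \xi_t=\min\{1,\alpha_t\},\qquad \delta_t=r\xi_t,\qquad
0<\gamma_0\le\frac{1}{2(p^2+1)G_2^2}.
\end{equation}

\begin{remark}
The range of $\gamma_0$ in \eqref{eq:par} is twice as long as in \cite{Zhang}. That paper sets $\xi_t=\alpha_t$, which agrees with \eqref{eq:par} whenever $\alpha_t\le1$. The only exceptions below are the rounds $t<1/\mu$ in Theorem~\ref{thm4}. In those rounds $\xi_t=\alpha_t$ is not an admissible input, and the query points could leave $\X$.
\end{remark}

\subsection{Performance Analysis for Convex Losses}
We begin with the bounds that do not require Slater's condition.

\begin{theorem}[{\cite[Theorem~1]{Zhang}}]\label{thm1}
Under Assumptions~\ref{as:set}--\ref{as:graph}, Algorithm~\ref{alg} with \eqref{eq:par} and $\alpha_t=t^{-c}$, $c\in(0,1)$, satisfies
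\[
\E[\Reg(T)]=\mathcal{O}(T^{\max\{c,1-c\}}),\qquad \E[\CCV(T)]=\mathcal{O}(T^{1-c/2}).
\]
\end{theorem}
The proof is in Appendix~B. For all four theorems, explicit constants can be read from Lemma~\ref{lem:gen}. The next theorem is the main result of \cite{Zhang}.

\begin{theorem}[{\cite[Theorem~2]{Zhang}}]\label{thm2}
In the setting of Theorem~\ref{thm1}, let Assumption~\ref{as:slater} hold as well. Then
\[
\E[\Reg(T)]=\mathcal{O}(T^{\max\{c,1-c\}}),\qquad \E[\CCV(T)]=\mathcal{O}(T^{1-c}).
\]
\end{theorem}
The proof is in Appendix~C.

\begin{remark}\label{rem:credit1}
Slater's condition enters our proof in the way found in \cite{Yi2024} and used in \cite{Zhang}. The dual update, which goes back to \cite{YuanLamperski}, produces the squared violation through $[a]_+^\top a=\|[a]_+\|^2$, and taking $x_s$ as comparator produces the violation itself. From \cite{Yi2024,Zhang} we also take the device of summing one descent inequality with two different weights. Viewing the update as a gradient step on a surrogate function is standard, see, e.g., \cite{Mahdavi,Sinha}. The formula for the mean of the estimator is that of \cite{Flaxman}.
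\end{remark}

\begin{remark}\label{rem:credit2}
The potential in Lemma~\ref{lem:net} is Gini's mean difference up to normalization, and its monotonicity under doubly stochastic maps is classical \cite{MOA}. What we use is the amount by which it falls. The total link length that it controls is a variant of Chazelle's total $1$-energy \cite{Chazelle}. Related potentials in the consensus literature are the variance \cite{NOOT} and weighted sums of sorted states \cite{HT}. A potential of degree one suits the present problem, because disagreement enters both performance measures to the first power.
\end{remark}

\subsection{Performance Analysis for Strongly Convex Losses}
\begin{assumption}\label{as:sc}
There is $\mu>0$ such that, for all $i$, $t$ and $x,y\in\X$,
\begin{equation}\label{eq:sc}
f_{i,t}(y)\ge f_{i,t}(x)+\langle\partial f_{i,t}(x),y-x\rangle+\frac\mu2\|y-x\|^2 .
\end{equation}
\end{assumption}

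The first result does not require the agents to know $\mu$.

\begin{theorem}[{\cite[Theorem~3]{Zhang}}]\label{thm3}
In the setting of Theorem~\ref{thm1}, let Assumption~\ref{as:sc} hold as well. Then
\[
\E[\Reg(T)]=\mathcal{O}(T^{1-c}),\qquad \E[\CCV(T)]=\mathcal{O}(T^{1-c/2}).
\]
With Assumption~\ref{as:slater} in addition, $\E[\CCV(T)]=\mathcal{O}(T^{1-c})$.
\end{theorem}
The proof is in Appendix~D. Knowing $\mu$ gives logarithmic bounds.

\begin{theorem}[{\cite[Theorem~4]{Zhang}}]\label{thm4}
Under Assumptions~\ref{as:set}--\ref{as:graph} and~\ref{as:sc}, Algorithm~\ref{alg} with \eqref{eq:par} and $\alpha_t=1/(\mu t)$ satisfies, for $T\ge2$,
\[
\E[\Reg(T)]=\mathcal{O}(\log T),\qquad \E[\CCV(T)]=\mathcal{O}\big(\sqrt{T\log T}\big).
\]
With Assumption~\ref{as:slater} in addition, $\E[\CCV(T)]=\mathcal{O}(\log T)$.
\end{theorem}
The proof is in Appendix~E.

\begin{remark}
In the explicit regret bounds of \cite{Zhang}, the coefficient of $\sum_t\alpha_t$ contains a network term of order $G_1^2n^6B^2/w^2$. The corresponding term in Lemma~\ref{lem:gen} is $G_1^2n^4B^2/w^2$.
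\end{remark}

\section{AN EXAMPLE}
This section is not used in the proofs. Lemma~\ref{lem:net} bounds the accumulated diameter of the decisions by $\kappa=2n^2B/w$ times the sum of $R$ and the agents' average total displacement. We check that $\kappa$ has the right order.

Take $\X=[-R,R]$, $n\ge2$ and $w\le1/3$. Let $W_t=I-w\Lambda$ when $B$ divides $t$, where $\Lambda$ is the Laplacian of the path $1,2,\dots,n$, and let $W_t=I$ otherwise. Put $z_{i,t}=iR/n$ for all $t$. Averaging then moves only the two end agents, each by $wR/n$, once every $B$ rounds. Hence
\[
\frac1n\sum_{t=1}^T\sum_{i=1}^n|z_{i,t+1}-x_{i,t}|\le\frac{2wRT}{n^2B},\qquad
x_{n,t}-x_{1,t}\ge\frac{(n-1-2w)R}{n}\ge\frac R6 .
\]
Letting $T\to\infty$ shows that the lemma fails for every constant below $n^2B/(12w)=\kappa/24$.

\section{CONCLUSIONS}
This paper derived the four theorems of \cite{Zhang} from one inequality for the local step and one for the averaging step. The second holds for arbitrary local updates, so it is available for other distributed methods with doubly stochastic weights whose analysis needs only the accumulated disagreement. Its proof uses both the row sums and the column sums, and we have not treated weights that are only row or only column stochastic.

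\section*{APPENDIX}
\subsection*{A. Useful Lemmas}
Assumptions~\ref{as:set}--\ref{as:graph} and \eqref{eq:par} are in force. Let $\mu\ge0$ be any number for which \eqref{eq:sc} holds; $\mu=0$ is always allowed. Define the average local violation, the total displacement and the diameter in round $t$ by
\[
\nu_t=\frac1n\sum_{i}\E\|[g_{i,t}(x_{i,t})]_+\|,\qquad
e_t=\sum_i\|z_{i,t+1}-x_{i,t}\|,\qquad
D_t=\max_{i,k}\|x_{i,t}-x_{k,t}\|.
\]
For a deterministic comparator $y\in\X$, put
\[
V_t=\frac1n\sum_i\E\|x_{i,t}-y\|^2,\qquad
\rho_t=\frac1n\sum_i\E[f_{i,t}(x_{i,t})-f_{i,t}(y)].
\]
Note that $0\le V_t\le4R^2$ and $|\rho_t|\le2RG_1$.

We first analyze the local step.

\begin{lemma}\label{lem:step}
Let $C_0=2(p^2+1)G_1^2+r^2+R^2$. If $g_t(y)\le-\sigma\mathbf{1}$ with $\sigma\ge0$, then
\begin{equation}\label{eq:step}
2\alpha_t\rho_t+\gamma_0(\nu_t^2+2\sigma\nu_t)\le(1-\mu\alpha_t)V_t-V_{t+1}+C_0\alpha_t^2 .
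\end{equation}
Moreover, in every round,
\begin{equation}\label{eq:move}
\frac1n\E[e_t]\le pG_1\alpha_t+p\gamma_0G_2\nu_t .
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$ and $t$ and drop these indices. Write $z^+=z_{i,t+1}$ and $\mathbb{K}=(1-\xi_{t+1})\X$. Let $\E_t$ denote expectation conditional on the draws before round $t$, so that $x$ and $v=[g(x)]_+$ are fixed. Set
\[
h=\alpha f+\gamma_0v^\top g,\qquad L=G_1\alpha+\gamma_0G_2\|v\| .
\]
Since $\alpha_t\gamma_t=\gamma_0$, the update reads
\[
z^+=\mathcal{P}_{\mathbb{K}}(x-d),\qquad d=\frac p\delta\big(h(x+\delta u)-h(x)\big)u .
\]
As $v\ge0$, the function $h$ is convex, with subgradients $\partial h=\alpha\,\partial f+\gamma_0\,\partial g\,v$ of norm at most $L$. Hence $\|d\|\le pL$. By \eqref{eq:inside} we have $x\in\mathbb{K}$, so $\|z^+-x\|\le pL$. This proves \eqref{eq:move}. We prove \eqref{eq:step} in three steps.

\noindent(i) \emph{The estimator.} Let $x'$ be uniform on the ball $x+\delta\mathbb{B}^p$, which lies in $\X$ by \eqref{eq:inside}. The Lipschitz function $h$ has gradient $\partial h$ almost everywhere on this ball, and the divergence theorem \cite{EG} states that the integral of this gradient equals the boundary integral of $h$ times the outer unit normal. The ball has surface-to-volume ratio $p/\delta$, and $u$ has mean zero. Therefore $\E_t[d]=\E_t[\partial h(x')]$. By \eqref{eq:sc}, the convexity of $v^\top g$, and $\|x'-x\|\le\delta$,
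\[
\langle\partial h(x'),y-x\rangle\le h(y)-h(x')-\frac{\mu\alpha}2\|y-x'\|^2+L\delta .
\]
The right side is concave in $x'$, and $x'$ has mean $x$. Jensen's inequality gives
\begin{equation}\label{eq:est}
\E_t\langle d,y-x\rangle\le h(y)-h(x)-\frac{\mu\alpha}2\|y-x\|^2+L\delta .
\end{equation}

\noindent(ii) \emph{The projection.} Put $a=x-d$ and $y'=(1-\xi_{t+1})y\in\mathbb{K}$. Then $\|y'-y\|\le R\alpha$, and $\langle a-z^+,z^+-y'\rangle\ge0$ by the optimality of the projection. Hence
\begin{align}
\|a-y\|^2-\|z^+-y\|^2&=\|a-z^+\|^2+2\langle a-z^+,z^+-y\rangle\notag\\
&\ge\|a-z^+\|^2+2\langle a-z^+,y'-y\rangle\ge-\|y'-y\|^2\ge-R^2\alpha^2.\label{eq:proj}
\end{align}

\noindent(iii) \emph{The recursion.} Expand $\|a-y\|^2=\|x-y\|^2+2\langle d,y-x\rangle+\|d\|^2$ in \eqref{eq:proj}, and use \eqref{eq:est} and $2L\delta\le L^2+r^2\alpha^2$. This yields
\[
\E_t\|z^+-y\|^2\le(1-\mu\alpha)\|x-y\|^2-2\big(h(x)-h(y)\big)+(p^2+1)L^2+(r^2+R^2)\alpha^2 .
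\]
We have $v^\top g(x)=\|v\|^2$ and $v^\top g(y)\le-\sigma v^\top\mathbf{1}\le-\sigma\|v\|$. Also $L^2\le2G_1^2\alpha^2+2\gamma_0^2G_2^2\|v\|^2$. With the bound on $\gamma_0$ in \eqref{eq:par}, these give
\begin{align*}
h(x)-h(y)&\ge\alpha\big(f(x)-f(y)\big)+\gamma_0\|v\|^2+\gamma_0\sigma\|v\|,\\
(p^2+1)L^2&\le2(p^2+1)G_1^2\alpha^2+\gamma_0\|v\|^2 .
\end{align*}
Consequently,
\[
2\alpha\big(f(x)-f(y)\big)+\gamma_0\big(\|v\|^2+2\sigma\|v\|\big)\le(1-\mu\alpha)\|x-y\|^2-\E_t\|z^+-y\|^2+C_0\alpha^2 .
\]
Take expectations and average over $i$. By Jensen's inequality, the average of $\E\|v\|^2$ is at least $\nu_t^2$. By the same inequality and the double stochasticity of $W_{t+1}$, the average of $\E\|z^+-y\|^2$ is at least $V_{t+1}$. This proves \eqref{eq:step}.
\end{proof}

We next analyze the averaging step. The following lemma is deterministic and does not depend on how the points $z_{i,t}$ are produced.

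\begin{lemma}\label{lem:net}
Let $\kappa=2n^2B/w$. For any points $z_{i,t}\in\X$, with $x_{i,t}=\sum_j[W_t]_{ij}z_{j,t}$,
\begin{equation}\label{eq:net}
\sum_{t=1}^TD_t\le\kappa\Big(R+\frac1n\sum_{t=1}^Te_t\Big).
\end{equation}
\end{lemma}

\begin{proof}
For an $n$-tuple $a$ of points, let $\Gamma(a)=\sum_{i,k}\|a_i-a_k\|$, summed over ordered pairs. Write $x_t$ and $z_t$ for the tuples of round $t$, and let $\ell_t=\sum_{i,j}[W_t]_{ij}\|z_{j,t}-x_{i,t}\|$ be the weighted length of the links used in that round.

\noindent(i) \emph{The potential pays for the links.} Dropping the index $t$, we have
\[
\Gamma(z)=\sum_{j,k}\sum_lW_{kl}\|z_j-z_l\|\ge\sum_{j,k}\|z_j-x_k\|=\sum_{i,k}\sum_jW_{ij}\|z_j-x_k\|\ge\Gamma(x)+\ell .
\]
The equalities use the column sums of $W$, and the inequalities use convexity of the norm and the row sums. In the last step, each pair $i\ne k$ contributes at least $\|x_i-x_k\|$, while the pairs $i=k$ together contribute exactly $\ell$.

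The triangle inequality gives $\Gamma(z_{t+1})\le\Gamma(x_t)+2(n-1)e_t$, and so $\ell_t\le\Gamma(z_t)-\Gamma(z_{t+1})+2(n-1)e_t$. Summing over $t$ and using $\Gamma(z_1)\le2n(n-1)R$, we obtain
\begin{equation}\label{eq:length}
\sum_{t=1}^T\ell_t\le2(n-1)\Big(nR+\sum_{t=1}^Te_t\Big).
\end{equation}

\noindent(ii) \emph{The links bound the diameter.} Let $t\ge B$. Form an undirected graph with one vertex for each of the labeled points $z_{i,s}$ and $x_{i,s}$, where $i\in[n]$ and $t-B<s\le t$. Join $x_{i,s}$ to $z_{j,s}$ when $[W_s]_{ij}>0$, and to $z_{i,s+1}$ when $s<t$. The diagonal weights are positive, so the vertices of each agent lie on one path. By Assumption~\ref{as:graph}(iii), the whole graph is then connected. Any two vertices are joined by a path that repeats no edge, so $D_t$ is at most the total Euclidean length of the edges. Positive weights are at least $w$, and therefore
\[
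D_t\le\sum_{s=t-B+1}^t\Big(\frac{\ell_s}w+e_s\Big).
\]
Each $s$ occurs in at most $B$ of these sums, and $D_t\le2R$ for $t<B$. By \eqref{eq:length},
\[
\sum_{t=1}^TD_t\le2RB+B\sum_{t=1}^Te_t+\frac Bw\sum_{t=1}^T\ell_t\le\frac{2nB}{w}\Big(nR+\sum_{t=1}^Te_t\Big).\qedhere
\]
\end{proof}

Finally, we combine the two lemmas. With the convention $1/\alpha_0=0$, let
\[
A_T=\sum_{t=1}^T\alpha_t,\qquad
J_T=\sum_{t=1}^T\Big[\frac1{\alpha_t}-\frac1{\alpha_{t-1}}-\mu\Big]_+,\qquad
H_T=\frac{4R^2+(4RG_1+C_0\alpha_1)A_T}{\gamma_0}.
\]

\begin{lemma}\label{lem:gen}
For every $T\ge1$, with $N_T=\sum_{t=1}^T\nu_t$,
\begin{align}
\E[\Reg(T)]&\le\kappa G_1R+\Big(\frac{C_0}2+\kappa pG_1^2+\frac{\kappa^2G_1^2}4\Big)A_T+2R^2J_T,\label{eq:reg}\\
\E[\CCV(T)]&\le n\kappa G_2(R+pG_1A_T)+n(1+\kappa p\gamma_0G_2^2)N_T.\label{eq:ccv}
\end{align}
Moreover, $N_T\le\sqrt{TH_T}$, and $N_T\le H_T/(2\varsigma)$ under Assumption~\ref{as:slater}.
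\end{lemma}

\begin{proof}
From \eqref{eq:move} and \eqref{eq:net},
\begin{equation}\label{eq:diam}
\sum_{t=1}^T\E[D_t]\le\kappa(R+pG_1A_T+p\gamma_0G_2N_T).
\end{equation}

\noindent(i) \emph{Violation.} For every agent $j$,
\[
\|[g_t(x_{j,t})]_+\|\le\sum_i\|[g_{i,t}(x_{j,t})]_+\|\le\sum_i\|[g_{i,t}(x_{i,t})]_+\|+nG_2D_t .
\]
Together with \eqref{eq:diam}, this gives \eqref{eq:ccv}. If $g_t(y)\le-\sigma\mathbf{1}$ for all $t\in[T]$, then summing \eqref{eq:step} and using $|\rho_t|\le2RG_1$, $V_1\le4R^2$ and $\alpha_t\le\alpha_1$ gives
\[
\sum_{t=1}^T\nu_t^2+2\sigma N_T\le H_T .
\]
For $y\in\mathcal{X}_T$ and $\sigma=0$, the Cauchy--Schwarz inequality yields $N_T\le\sqrt{TH_T}$. For $y=x_s$ and $\sigma=\varsigma$, we get $N_T\le H_T/(2\varsigma)$.

\noindent(ii) \emph{Regret.} Let $y$ minimize $\sum_{t=1}^Tf_t$ over the compact set $\mathcal{X}_T$, and let $\sigma=0$. For every agent $j$, we have $f_t(x_{j,t})\le\frac1n\sum_if_{i,t}(x_{i,t})+G_1D_t$. Thus \eqref{eq:diam} gives
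\[
\E[\Reg(T)]\le\kappa G_1R+\kappa pG_1^2A_T+\sum_{t=1}^T\big(\rho_t+\kappa p\gamma_0G_1G_2\nu_t\big).
\]
By Young's inequality and $\gamma_0p^2G_2^2\le1/2$,
\[
\kappa p\gamma_0G_1G_2\nu_t\le\frac{\gamma_0\nu_t^2}{2\alpha_t}+\frac{\kappa^2G_1^2}4\alpha_t .
\]
Dividing \eqref{eq:step} by $2\alpha_t$ and summing gives
\[
\sum_{t=1}^T\Big(\rho_t+\frac{\gamma_0\nu_t^2}{2\alpha_t}\Big)
\le\frac12\sum_{t=1}^T\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}-\mu\Big)V_t+\frac{C_0}2A_T
\le2R^2J_T+\frac{C_0}2A_T .
\]
The last three displays prove \eqref{eq:reg}.
\end{proof}

Since $A_T\ge\alpha_1$, we have $H_T=\mathcal{O}(A_T)$. Lemma~\ref{lem:gen} therefore gives, with constants independent of $T$,
\begin{align}
\E[\Reg(T)]&=\mathcal{O}(A_T+J_T),\qquad \E[\CCV(T)]=\mathcal{O}\big(A_T+\sqrt{TA_T}\big),\label{eq:order}\\
\E[\CCV(T)]&=\mathcal{O}(A_T)\quad\text{under Assumption~\ref{as:slater}}.\label{eq:orderS}
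\end{align}

\subsection*{B. Proof of Theorem~\ref{thm1}}
For $\alpha_t=t^{-c}$, we have $A_T\le T^{1-c}/(1-c)$. With $\mu=0$, the sum $J_T$ telescopes to $T^c$. Substituting these in \eqref{eq:order} gives both bounds.\hfill$\square$

\subsection*{C. Proof of Theorem~\ref{thm2}}
The regret bound is part of Theorem~\ref{thm1}. The violation bound is \eqref{eq:orderS} with $A_T\le T^{1-c}/(1-c)$.\hfill$\square$

\subsection*{D. Proof of Theorem~\ref{thm3}}
Since $t^c-(t-1)^c\to0$ and $\mu>0$, only finitely many of the terms defining $J_T$ are nonzero. Hence $J_T=\mathcal{O}(1)$, and \eqref{eq:order} gives the regret bound. The violation bounds are those of Theorems~\ref{thm1} and~\ref{thm2}.\hfill$\square$

\subsection*{E. Proof of Theorem~\ref{thm4}}
For $\alpha_t=1/(\mu t)$, we have $J_T=0$ and $A_T\le(1+\log T)/\mu$. Substituting these in \eqref{eq:order} and \eqref{eq:orderS} gives all three bounds.\hfill$\square$

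\end{document}
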